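# Memoryless boundary control of 2-D hyperbolic systems: storing the compensator in the flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear symmetric hyperbolic systems with constant coefficients in planar domains, under boundary laws that compute the incoming variables from the present values of the outgoing ones. Suppose that a non-degenerate steady characteristic touches the boundary at a point of positive curvature. Suppose also that, with zero incoming data, solutions decay uniformly faster than a given rate apart from finitely many modes. We prove that a time-invariant nonlocal law of finite rank and norm at most $1+\varepsilon$ achieves that rate, with no sign condition on the source term. For the linearized subcritical Saint-Venant equations in a rectangular channel, with nonzero mean flow and drag coefficient $k$, such a law at the upstream gate achieves any rate below $k/2$. If both banks are solid along some stretch, no boundary control achieves a rate above $k/2$.

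**Keywords:** Boundary stabilization, Static output feedback, Symmetric hyperbolic systems, Optimal decay rate, 2-D Saint-Venant equations.

## 1. Introduction

Boundary controllers for hyperbolic systems are of two kinds. A *memoryless* law assigns the incoming variables in terms of the outgoing variables at the same instant, and is the usual product of the Lyapunov function method [1]. Other controllers, such as those given by backstepping [9], either measure the interior state or reconstruct it with an observer.

In one space dimension the second kind is strictly more powerful. Bastin and Coron [1, Section 5.6] found a $2\times2$ system, controlled and observed at one end, which no proportional gain stabilizes on a long interval. Huang, Wang and Zhou [10] computed the critical length and showed that an observer-based controller works beyond it.

In two dimensions, Yang and Yong [20] obtained memoryless stabilizing laws for systems with relaxation. One of their laws for an open channel feeds the profile measured along a spillway into a sluice gate, and they remark on how many such nonlocal laws there are. This suggests a question: *can a memoryless law in two dimensions do the work of a controller with memory?*

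Our answer rests on the fact that the steady equation $A_1U_x+A_2U_y=0$ has infinitely many independent solutions. If the outgoing trace of one of them is fed back as its incoming trace, its amplitude is held, and a small change of the law makes that amplitude obey a chosen differential equation. The difficulty is at high time frequencies, where such a loop has gain close to one and may trap other waves. We exclude this for two types of steady solutions and obtain the following results.

- If a non-degenerate steady characteristic is tangent to the boundary at a point of positive curvature, a memoryless law of finite rank removes any finite set of slow or unstable modes left by the zero law (Theorem 3.1).
- In a smooth domain with positive curvature, such laws stabilize discrete-velocity systems with arbitrary constant coupling at any rate, provided that the velocities are nonzero and no two point in opposite directions (Corollary 3.4).
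- For the channel of [20], the supremum of the rates achievable through the gates and the spillway is $k/2$. Memoryless laws at the upstream gate, with the spillway closed and the other gate absorbing, come arbitrarily close to it (Theorem 4.1).

For comparison, the rate certified in [20] is $O(1/L)$ for a channel of length $L$. The multi-dimensional Lyapunov results [7, 19, 20, 21] require a pointwise matrix inequality between a weight and the source term. Backstepping has been extended to collinear velocity fields in [2], using the interior state, and dynamic controllers for abstract boundary control systems are studied in [4]. The closest precedent known to us is the static trace feedback of Lasiecka and Triggiani [13] for multi-dimensional parabolic equations. Among our tools, the finite-dimensional compensator follows a classical pattern (see [17]), the approximate solutions are those of geometric optics [14], and the bound $k/2$ uses trapped waves in the spirit of Ralston [16].

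## 2. Preliminaries

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain with piecewise smooth boundary. We consider

$$U_t+A_1U_x+A_2U_y+BU=0, \tag{2.1}$$

where $A_1,A_2,B$ are constant real $N\times N$ matrices and $A_1,A_2$ are symmetric. The relaxation systems of [20] take this form after a change of unknown. They satisfy $B+B^T\ge0$, which we do not require. Functions are complex-valued, but all control laws will be real.

Put $\mathcal D=A_1\partial_x+A_2\partial_y$ and $\mathcal L=\mathcal D+B$. For the outward unit normal $\mathbf n$, split $A_{\mathbf n}=n_1A_1+n_2A_2=A_{\mathbf n}^+-A_{\mathbf n}^-$ into its positive and negative parts. The outgoing and incoming variables on $\Gamma=\partial\Omega$ are

$$\zeta_\pm U=(A_{\mathbf n}^\pm)^{1/2}U|_\Gamma\ \in\ Z_\pm:=\{g\in L^2(\Gamma):g\in\operatorname{Ran}A^\pm_{\mathbf n}\ \text{a.e.}\}.$$

For $U,V$ in $\mathcal S=H^1(\Omega)$ we have Green's formula

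$$(\mathcal DU,V)+(U,\mathcal DV)=(\zeta_+U,\zeta_+V)-(\zeta_-U,\zeta_-V). \tag{2.2}$$

In Section 4, $\Gamma$ will instead consist of two gates, and $\mathcal S$ of the $H^1$ functions satisfying the wall condition on the banks. Formula (2.2) still holds there, and this section and Lemma 3.2 apply to both settings.

Since the boundary may be characteristic, we fix the class of solutions by Phillips' method [15]. By (2.2), the map

$$(U+\mathcal DU,\sqrt2\,\zeta_-U)\mapsto(U-\mathcal DU,\sqrt2\,\zeta_+U),\qquad U\in\mathcal S,$$

is isometric. Extend it to $L^2(\Omega)\times Z_-$ by continuity, and by zero on the orthogonal complement. Write the points of its graph as $((U+F,\sqrt2g_-),(U-F,\sqrt2g_+))$.

The extension preserves inner products with vectors of the original domain. So (2.2) holds for all $V\in\mathcal S$, with $F,g_\pm$ in place of $\mathcal DU,\zeta_\pm U$. Hence $F=\mathcal DU$, and $g_\pm=:\zeta_\pm U$ are determined by $U$. These $U$ form a space $\mathcal X\supset\mathcal S$, complete in the graph norm of $(\mathcal D,\zeta_+,\zeta_-)$, on which

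$$\|\zeta_+U\|^2-\|\zeta_-U\|^2\le2\operatorname{Re}(\mathcal DU,U). \tag{2.3}$$

Moreover, $(1+\mathcal D,\zeta_-)$ maps $\mathcal X$ onto $L^2(\Omega)\times Z_-$. When weak solutions are unique, as in our two applications, $\mathcal X$ is simply the space of all weak solutions with traces in $Z_\pm$.

A memoryless law is a boundary condition

$$\zeta_-U(t)=K\zeta_+U(t) \tag{2.4}$$

with a bounded operator $K:Z_+\to Z_-$. Let $\mathcal A_K$ be the operator $-\mathcal L$ on $\{U\in\mathcal X:\zeta_-U=K\zeta_+U\}$.

By the Lumer–Phillips theorem, $\mathcal A_0$ generates a $C_0$-semigroup. For $\operatorname{Re}s\ge\sigma_0:=\|B\|+1$, the problem $(s+\mathcal L)U=F$, $\zeta_-U=g$ has a unique solution in $\mathcal X$, and (2.3) gives

$$(\operatorname{Re}s-\|B\|)\|U\|^2+\|\zeta_+U\|^2\le\|g\|^2+\frac{\|F\|^2}{\operatorname{Re}s-\|B\|}. \tag{2.5}$$

For $F=0$ we write $U=E(s)g$ and $\zeta_+U=G(s)g$.

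**Lemma 2.1.** *If $K$ has finite rank, then $\mathcal A_K$ generates a $C_0$-semigroup on $L^2(\Omega)$.*

*Proof.* By (2.3), the system with input $\zeta_-$ and output $\zeta_+$ is scattering passive up to the factor $e^{\|B\|t}$. It is therefore a well-posed linear system, with transfer function $G$. The feedback theorem for such systems [18, Chapter 7] states that $\mathcal A_K$ is a generator if $I-G(s)K$ has a uniformly bounded inverse on some right half-plane. As $\|G(s)\|\le1$, it suffices to prove that $G(s)g\to0$ as $\operatorname{Re}s\to\infty$, uniformly in $\operatorname{Im}s$, for a set of $g$ with dense span.

By Rellich's theorem [11, Section II.6], the eigenpairs $(\lambda,r)$ of $A_{\mathbf n}$ can be chosen locally analytic in the angle of $\mathbf n$. We extend them homogeneously, with degrees $1$ and $0$, to nonzero multiples of $\mathbf n$. It is enough to take for $g$ a smooth multiple of $r(\mathbf n)$, supported in a short smooth arc where $\lambda(\mathbf n)<0$.

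Solve $\lambda(\nabla\theta)=1$ near the arc, with $\theta=0$ and $\nabla\theta=\mathbf n/\lambda(\mathbf n)$ on it. This problem is non-characteristic because $\mathbf n\cdot\nabla\lambda=\lambda(\mathbf n)\ne0$, and $\theta>0$ on the inner side. With a suitable cutoff amplitude $\beta$, the function $U=\beta e^{-s\theta}r(\nabla\theta)$ satisfies $\zeta_-U=g$, $\zeta_+U=0$ and $\|(s+\mathcal L)U\|\le C$. Applying (2.5) to $E(s)g-U$ gives $\|G(s)g\|\le C(\operatorname{Re}s)^{-1/2}$. ∎

Fix a desired rate $\nu>0$ and put $\mathbb C_\nu=\{\operatorname{Re}s\ge-\nu\}$. Our assumptions are the following.

**(A1)** The spectrum of $\mathcal A_0$ in $\mathbb C_\nu$ consists of finitely many isolated eigenvalues of finite algebraic multiplicity, and $(s-\mathcal A_0)^{-1}$ is uniformly bounded for large $|s|$ in $\mathbb C_\nu$.

**(A2)** There is a smooth boundary point with positive curvature at which $A_{\mathbf n}$ is singular and the quadratic form of $A_{\mathbf t}$ is non-degenerate on $\ker A_{\mathbf n}$. Here $\mathbf t$ is the unit tangent.

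**Remark 2.1.** Assumption (A1) holds if the essential growth bound of $e^{t\mathcal A_0}$ is less than $-\nu$ [3, Section V.3]. It allows any finite number of unstable modes. If the whole boundary is smooth with positive curvature, (A2) holds whenever $\det(\xi_1A_1+\xi_2A_2)$ has a simple real linear factor. This is the case for generic systems with $N$ odd, and for the Saint-Venant equations with nonzero mean flow.

Under (A1), let $\Pi$ be the Riesz projection for the eigenvalues in $\mathbb C_\nu$.

**Lemma 2.2.** *Under (A1), for $s\in\mathbb C_\nu$ and $U\in\mathcal X$,*

$$\|U\|+\|\zeta_+U\|\le C\big(\|(s+\mathcal L)U\|+\|\zeta_-U\|+\|\Pi U\|\big).$$

*The last term can be omitted for large $|s|$.*

*Proof.* Put $s'=s+\sigma_0+\nu$ and $V=E(s')\zeta_-U$, so that $\|V\|\le\|\zeta_-U\|$. Then $U-V\in D(\mathcal A_0)$ and

$$(s-\mathcal A_0)(U-V)=(s+\mathcal L)U+(\sigma_0+\nu)V.$$

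The resolvent is bounded on $\ker\Pi$ throughout $\mathbb C_\nu$, and on the whole space for large $|s|$. This bounds $\|U\|$. Estimate (2.5) at $s'$ then bounds $\|\zeta_+U\|$. ∎

We say that a relatively open set $\Gamma_0\subset\Gamma$ has *unique continuation* if the following holds for every constant complex matrix $Q$: a function $U\in L^2(\Omega)$ is zero whenever $(U,(\mathcal D+Q)V)=0$ for all smooth $V$ vanishing near $\partial\Omega\setminus\Gamma_0$.

The next lemma supplies the controller with memory that we shall imitate, namely $\dot z=Mz+R\zeta_+$, $\zeta_-=Pz$.

**Lemma 2.3.** *Assume (A1), and let $\Gamma_0$ have unique continuation. There are a real $m\times m$ matrix $M$ and real bounded maps $P:\mathbb C^m\to Z_-$ and $R:Z_+\to\mathbb C^m$, both supported in $\Gamma_0$, such that for every $s\in\mathbb C_\nu$ the problem*

$$(s+\mathcal L)U=0,\qquad\zeta_-U=Pz,\qquad sz=Mz+R\zeta_+U \tag{2.6}$$

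*has only the zero solution in $\mathcal X\times\mathbb C^m$.*

*Proof.* Let $\Lambda$ be the restriction of $\mathcal A_0$ to $\operatorname{Ran}\Pi$. Since $\Pi\mathcal L+\Lambda\Pi$ vanishes on $D(\mathcal A_0)$, we have

$$\Pi\mathcal LU+\Lambda\Pi U=-\mathcal B\zeta_-U\quad(U\in\mathcal X),\qquad\mathcal B=(\sigma_0-\Lambda)\Pi E(\sigma_0).$$

Suppose that $\ell\Lambda=s_0\ell$ and that $\ell\mathcal B$ vanishes on data supported in $\Gamma_0$. Then $\ell\Pi(s_0+\mathcal L)V=0$ for all the test functions $V$ above, so $\ell=0$ by unique continuation. Likewise, by (2.2), no eigenvector of $\Lambda$ has $\zeta_+U=0$ on $\Gamma_0$. By the Hautus test [6], there are real maps $P_0$ from and $R_0$ to finite-dimensional spaces, supported in $\Gamma_0$, such that $(\Lambda,\mathcal BP_0)$ is controllable and $(C_0,\Lambda)$ is observable, where $C_0=R_0\zeta_+|_{\operatorname{Ran}\Pi}$.

If $(s+\mathcal L)U=0$ and $\zeta_-U=g$, then $(s-\Lambda)\Pi U=\mathcal Bg$ and

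$$(I-\Pi)U=E_1(s)g:=\big[I+(\sigma_0-s)(s-\mathcal A_0|_{\ker\Pi})^{-1}\big](I-\Pi)E(\sigma_0)g.$$

The function $E_1$ is holomorphic on $\mathbb C_\nu$ with values in $\mathcal X$, and $(s+\mathcal L)E_1(s)=-\mathcal B$. Thus $\zeta_+E_1(s)$ is bounded by Lemma 2.2.

Now let $g=P_0p$ with $(s+\nu+1)p=u$. Put $B_0=(\Lambda+\nu+1)^{-1}\mathcal BP_0$ and $\xi=\Pi U+B_0p$. Then $(\Lambda,B_0)$ is controllable and

$$(s-\Lambda)\xi=B_0u,\qquad R_0\zeta_+U=C_0\xi+J(s)u,\qquad J(s)=\frac{R_0\zeta_+E_1(s)P_0-C_0B_0}{s+\nu+1}.$$

The variable $(s+\nu+1)^{-1}$ maps $\mathbb C_\nu\cup\{\infty\}$ onto a closed disc. Hence $J$ is a uniform limit of real polynomials $\tilde J$ in this variable without constant term.

Choose real $K_0,L_0$ such that $\Lambda+B_0K_0$ and $\Lambda+L_0C_0$ have no spectrum in $\mathbb C_\nu$, and close the loop by

$$u=K_0\hat\xi,\qquad s\hat\xi=\Lambda\hat\xi+B_0u+L_0\big(C_0\hat\xi+\tilde J(s)u-R_0\zeta_+U\big).$$

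This has the form (2.6), with $z$ consisting of $\hat\xi$ and finitely many vectors $(s+\nu+1)^{-j}u$. The error $e=\hat\xi-\xi$ satisfies

$$(s-\Lambda-L_0C_0)e=L_0(\tilde J-J)u,\qquad(s-\Lambda-B_0K_0)\xi=B_0K_0e.$$

Therefore $|u|\le C\sup|\tilde J-J|\,|u|$, with $C$ independent of $s$ and $\tilde J$. For a close approximation we get $u=0$. Then $z=0$ and $\Pi U=0$, and Lemma 2.2 gives $U=0$. ∎

## 3. Main results

We shall store the vector $z$ of Lemma 2.3 in the solution itself. Call a sequence of real linear maps $\Phi_n:\mathbb C^m\to\mathcal S$ a *storage sequence* if, with $b_n=\zeta_-\Phi_n$ and $c_n=\zeta_+\Phi_n$, the following hold as $n\to\infty$.

- **(a)** $\Phi_n^*\Phi_n=I$ and $\mathcal D\Phi_n\to0$.
- **(b)** $b_n^*b_n=c_n^*c_n=T_n^{-1}$, where $T_n\to0$, and $b_nT_n^{1/2}\to0$ weakly.
- **(c)** For each constant matrix $Q$ there are $\Psi_n:\mathbb C^m\to\mathcal S$ such that $\Psi_n$, $\zeta_\pm\Psi_n$ and $\mathcal D\Psi_n-Q\Phi_n$ tend to zero in norm.

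Property (c) with $Q=I$ implies that $\Phi_n\to0$ weakly. Dropping the index $n$, we define the law $\zeta_-=K_n\zeta_+$ by

$$
\begin{aligned}
z&=Tc^*\zeta_+, & f&=(M+\Phi^*B\Phi)z+R(\zeta_+-cz),\\
\zeta_-&=bz+g, & g&=bTf+(I-bTb^*)Pz.
\end{aligned}\tag{3.1}
$$

These relations are purely algebraic. The rank of $K_n$ is at most $2m$. Since $bT^{1/2}$ and $cT^{1/2}$ are isometries, $K_n=bTc^*+O(\|T\|^{1/2})$ and $\|K_n\|\to1$.

**Theorem 3.1.** *Let $\nu,\varepsilon>0$, and assume (A1) and (A2). There is a real operator $K$ of finite rank, with $\|K\|\le1+\varepsilon$, such that the solutions $U(t)=e^{t\mathcal A_K}U_0$ of (2.1), (2.4) satisfy*

$$\|U(t)\|\le Ce^{-\nu t}\|U_0\|,\qquad t\ge0,\quad U_0\in L^2(\Omega). \tag{3.2}$$

The proof uses two lemmas. The first shows that (3.1) can fail only at high frequencies.

**Lemma 3.2.** *Assume (A1). Let $M,P,R$ be as in Lemma 2.3 and let $\Phi_n$ be a storage sequence. Suppose that (3.2) fails for infinitely many $K_n$. Then, along a subsequence, there are $s_n\in\mathbb C_\nu$ and $U_n\in D(\mathcal A_{K_n})$ such that*

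$$\|U_n\|+|z_n|=1,\qquad(s_n+\mathcal L)U_n\to0,\qquad|s_n|\to\infty,\qquad\Phi_n^*U_n\to0.$$

*Here $z_n,f_n,g_n$ are given by (3.1). With $V_n=U_n-\Phi_nz_n$, the quantities $\zeta_+V_n$, $f_n$ and $\operatorname{Re}s_n\|U_n\|^2$ are bounded, and $\zeta_-V_n=g_n=Pz_n+o(1)$. Finally,*

$$\|\zeta_+V_n\|^2+2\operatorname{Re}((s_n+B)U_n,U_n)\le2|f_n||z_n|+\|g_n\|^2+o(1). \tag{3.3}$$

*Proof.* Suppose that $\|U\|\le C\|(s+\mathcal L)U\|$ for all $s\in\mathbb C_\nu$ and $U\in D(\mathcal A_{K_n})$. By Lemma 2.1 and connectedness, the resolvent then exists and is bounded on $\mathbb C_\nu$, and the Gearhart–Prüss theorem [3, Theorem V.1.11] gives (3.2). Hence failure of (3.2) provides $s_n,U_n$ with the first two properties.

From (3.1) we have

$$c^*\zeta_+V=0,\qquad b^*\zeta_-V=b^*g=f. \tag{3.4}$$

Consequently

$$\|\zeta_+U\|^2-\|\zeta_-U\|^2=\|\zeta_+V\|^2-2\operatorname{Re}(f,z)-\|g\|^2,$$

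and (2.3) yields (3.3). Since $|f|\le C(1+\|\zeta_+V\|)$ and $\|g\|\le\|T\|^{1/2}|f|+C$, the boundedness assertions follow. By (b), $bTb^*P\to0$, so $g=Pz+o(1)$.

Green's formula for $U$ and $\Phi$ reads $\Phi^*\mathcal DU+(\mathcal D\Phi)^*U=-f$. Thus

$$\Phi_n^*(s_n+B)U_n=f_n+o(1). \tag{3.5}$$

Suppose that $s_n\to s$ and $z_n\to z$ along a subsequence. Take $\Psi_n$ from (c) with $Q=s+B$, and put $V_n'=V_n+\Psi_nz_n$. Then $(s+\mathcal L)V_n'\to0$ and $\zeta_-V_n'\to Pz$. As $\Pi$ has finite rank, Lemma 2.2 shows that a subsequence of $V'_n$ converges in $\mathcal X$ to some $V_\infty$.

It follows that $V_n\to V_\infty$ and $\zeta_+V_n\to\zeta_+V_\infty$ strongly, and hence $\Phi_n^*(s_n+B)V_n\to0$. Insert $U_n=\Phi_nz_n+V_n$ in (3.5). The terms $\Phi_n^*B\Phi_nz_n$ cancel, and the limit is $sz=Mz+R\zeta_+V_\infty$. So $(V_\infty,z)$ solves (2.6) and vanishes, contrary to the normalization.

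Therefore $|s_n|\to\infty$, and (3.5) gives $\Phi_n^*U_n\to0$. ∎

We now construct a storage sequence under (A2). Choose coordinates in which the distinguished point is the origin and $\Omega$ is locally $\{y>\gamma(x)\}$, with $\gamma(x)=\kappa x^2+O(x^3)$ and $\kappa>0$. Then $A_2$ is singular and

$$\mathbb C^N=A_1\ker A_2+\operatorname{Ran}A_2. \tag{3.6}$$

Let $(\lambda(\xi),r(\xi))$ be a real analytic eigenpair of $A_2+\xi A_1$, with $|r|=1$ and $\lambda(0)=0$. Put $r_0=r(0)$. The number $\alpha=\lambda'(0)=r_0^TA_1r_0$ is an eigenvalue of the compression of $A_1$ to $\ker A_2$, so it is nonzero. After reflecting $x$ if necessary, $\alpha>0$.

Let $a=1/n$, $X=x/a$ and $Y=y/a^2$. We work in the cap $\gamma(x)<y<2a^2$ near the origin. It has area $O(a^3)$ and meets $\partial\Omega$ in an arc of length $O(a)$. The two pieces of that arc with $1\le Y\le2$ will be called the left and right arcs.

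Fix nonzero real $\beta_1,\dots,\beta_m\in C_c^\infty(1,2)$ with disjoint supports. In the cap, set

$$\Phi e_j=\phi_jr_0,\qquad\phi_j=d_ja^{-3/2}\beta_j(Y),$$

and extend by zero. The constants $d_j$ normalize the $L^2$ norms and tend to positive limits.

Clearly (a) holds with $\mathcal D\Phi=0$, so $b^*b=c^*c$ by (2.2). These matrices are diagonal. On the two arcs, $A_{\mathbf n}r_0=n_1A_1r_0$ with $|n_1|\asymp a$, whence $r_0^T|A_{\mathbf n}|r_0\asymp a$. It follows that $T\asymp a$. Since the supports shrink, (b) holds.

For (c), use (3.6) to write $Qr_0=A_1r_1+A_2r_2$ with $A_2r_1=0$, and take

$$\Psi e_j=x\phi_jr_1-\Big(\int_y^{2a^2}\phi_j\,dy'\Big)r_2.$$

Then $\mathcal D\Psi=Q\Phi$, $\|\Psi\|=O(a)$ and $\|\zeta_\pm\Psi\|=O(a^{1/2})$.

The second lemma says that the cap acts as a delay line at *all* frequencies.

**Lemma 3.3.** *For small $a$ and every $s\in\mathbb C_\nu$ there is $\Phi^s:\mathbb C^m\to\mathcal S$, supported in the cap, such that*

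$$\|(s+\mathcal D)\Phi^s\|\le C,\qquad\sup|\Phi^s-e^{-s\theta}\Phi|\le Ca^{-1/2},\qquad\|\zeta_-\Phi^s-b\|\le C,$$

*with $C$ independent of $a$ and $s$. Here $\theta=a\Theta(X,Y)\ge0$ is defined on the part $1\le Y\le2$ of the cap and vanishes on the left arc. As $a\to0$, $\Theta$ converges with all derivatives to $(X+\sqrt{Y/\kappa})/\alpha$.*

*Proof.* Write $\lambda(\xi)=\xi\mu(\xi)$, and solve

$$\Theta_X\,\mu(a\Theta_X/\Theta_Y)=1,$$

with $\Theta=0$ on the left arc, prolonged to $1/2\le Y\le3$. The equation and the rescaled arc depend smoothly on $a$, up to $a=0$. At $a=0$ the solution is the stated limit, with $\Theta_X,\Theta_Y>0$, and the characteristics are horizontal lines transversal to the arc. The method of characteristics therefore gives $\Theta$ for small $a$, with the stated properties.

Put $\xi=\theta_x/\theta_y=a\Theta_X/\Theta_Y$. Then $(\theta_xA_1+\theta_yA_2)r(\xi)=r(\xi)$. Also $\tilde r=r(\xi)-r_0$ is $O(a)$, together with its derivatives in $(X,Y)$. Define

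$$\Phi^se_j=\phi_je^{-s\theta}r(\xi)+S_j,\qquad S_j=\int_y^{2a^2}e^{-s\theta}\,\partial_y(\phi_j\tilde r)\,dy'.$$

The segment of integration lies in the cap. Since $A_2r_0=0$, direct computation gives

$$(s+\mathcal D)\Phi^se_j=\phi_je^{-s\theta}A_1\tilde r_x+(s+A_1\partial_x)S_j. \tag{3.7}$$

We have $|e^{-as\Theta}|\le C$, and $\Theta_Y$ is bounded below. Integration by parts thus gives, for $1\le Y\le 2$,

$$\Big|\int_Y^2e^{-as\Theta}\psi\,dY'\Big|\le\frac{C\|\psi\|_{C^1}}{1+a|s|}.$$

Applied to $S_j$ and $\partial_XS_j$, this yields $|S_j|\le Ca^{-1/2}/(1+a|s|)$ and $|\partial_xS_j|\le Ca^{-3/2}$. So (3.7) is $O(a^{-3/2})$ pointwise, and the first two estimates follow.

A function of size $O(a^{-1/2})$ supported in the cap has bounded $L^2$ traces. On the left arc, $\theta=0$. On the right arc, $r(-\gamma')=r_0+O(a)$ is an eigenvector of $A_{\mathbf n}$ with a positive eigenvalue, so $b=O(a^{-1/2})$ pointwise there. This proves the third estimate. ∎

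*Proof of Theorem 3.1.* By (A2), each eigenvalue of $A_2+\xi A_1$ that vanishes at $\xi=0$ has a nonzero derivative there. Hence $\det(\xi_1A_1+\xi_2A_2)\not\equiv0$. Extension by zero and the Fourier transform then show that $\partial\Omega$ has unique continuation.

Take the compensator of Lemma 2.3 and the storage sequence above. It suffices to show that the sequence in Lemma 3.2 cannot exist. Put $\omega=\min(|s|,1/a)$, which tends to infinity along that sequence.

Apply Lemma 3.3 to $-\mathcal D$ and $\bar s$. This exchanges left with right and $\zeta_+$ with $\zeta_-$. We obtain $\tilde\Phi=e^{-\bar s\tilde\theta}\Phi+O(a^{-1/2})$, pointwise, with $\|(\bar s-\mathcal D)\tilde\Phi\|\le C$. Here $\tilde\theta=0$ on the right arc and $\tilde\theta=a\vartheta(Y)$ on the left arc, where $\vartheta\to2\sqrt{Y/\kappa}/\alpha$ smoothly. Since $|e^{-\bar s\tilde\theta}-1|\le Ca\omega$, we have in norm

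$$\zeta_+\tilde\Phi=c+O(1),\qquad\zeta_-\tilde\Phi=b+O(1+a^{1/2}\omega).$$

As $(s+\mathcal D)U$ is bounded, Green's formula gives

$$(\zeta_+\tilde\Phi)^*\zeta_+U-(\zeta_-\tilde\Phi)^*\zeta_-U=O(1).$$

Insert $U=\Phi z+V$. By (3.4), the contribution of $V$ is $O(1+a^{1/2}\omega)$. The contribution of $\Phi z$ is $\int_{\partial\Omega}\tilde\Phi^*A_{\mathbf n}\Phi z\,d\ell$. Because $A_{\mathbf n}\Phi=O(a^{-1/2})$ pointwise, replacing $\tilde\Phi$ by $e^{-\bar s\tilde\theta}\Phi$ changes this integral by $O(1)$. Using $n_1d\ell=\pm dy$, we find

$$a^{-1}I_j(as)\,z_j=O(1+a^{1/2}\omega),\qquad I_j(\sigma)=\int_1^2\beta_j^2\,(1-e^{-\sigma\vartheta})\,dY. \tag{3.8}$$

Along the sequence, $|I_j(\sigma)|\ge C^{-1}\min(1,|\sigma|)$ for $\sigma=as$ and large $n$. To see this, pass to a subsequence of one of three types.

- If $\sigma\to0$, use Taylor's formula and $\vartheta>0$.
- If $\sigma\to\infty$, integration by parts gives $I_j\to\int\beta_j^2$.
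- If $\sigma$ has a finite nonzero limit, that limit has nonnegative real part. The limit of $\vartheta$ is positive and strictly increasing, so the limit of $\operatorname{Re}(1-e^{-\sigma\vartheta})$ is positive almost everywhere.

Thus (3.8) gives $|z|\le C(\omega^{-1}+a^{1/2})\to0$, and hence $g\to0$. By Lemma 3.3, both $(s+\mathcal L)(U-\Phi^sz)$ and $\zeta_-(U-\Phi^sz)$ tend to zero. Lemma 2.2 for large $|s|$ now gives $U-\Phi^sz\to0$. So $U\to0$, which contradicts $\|U\|+|z|=1$. ∎

For diagonal systems we can verify both assumptions at every rate.

**Corollary 3.4.** *Let $\partial\Omega$ be smooth with positive curvature, and consider*

$$\partial_tU_i+\mathbf v_i\cdot\nabla U_i+\sum_jB_{ij}U_j=0,\qquad1\le i\le N.$$

*Suppose that no segment $[\mathbf v_i,\mathbf v_j]$, including those with $i=j$, contains the origin. Then the conclusion of Theorem 3.1 holds for every real constant matrix $B$ and all $\nu,\varepsilon>0$.*

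*Proof.* Assumption (A2) holds where $\mathbf n\perp\mathbf v_1$. For $B=0$ and zero incoming data, the unique weak solution is given by translation along chords. Thus the Dyson–Phillips series writes $e^{t\mathcal A_0}$ as a norm-convergent sum of operators of the form

$$u\mapsto\int_{t_0+\dots+t_p=t,\ t_k\ge0}\chi(\mathbf x,t_0,\dots,t_p)\,u\Big(\mathbf x-\sum_kt_k\mathbf v_{i_k}\Big),$$

with $\chi$ bounded and $u$ extended by zero.

Let $d>0$ be the least distance from the origin to the segments. If $\mathbf v_{i_0},\dots,\mathbf v_{i_p}$ lie on one line, then $|\sum t_k\mathbf v_{i_k}|\ge d\,t$, so the term vanishes for $t>\operatorname{diam}\Omega/d$. Otherwise the displacement is an affine map of rank two on the simplex, so the term has a bounded integral kernel and is compact. Hence $e^{t\mathcal A_0}$ is compact for large $t$, and (A1) holds for every $\nu$. ∎

## 4. Applications to the Saint-Venant equations

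We turn to the channel $\Omega=(0,L)\times(0,1)$ of [20]. Rescale time so that gravity waves have speed one. The perturbation $U=(h,w,v)^T$ of the scaled depth and the velocity obeys (2.1) with

$$A_1=\begin{pmatrix}W&1&0\\1&W&0\\0&0&W\end{pmatrix},\quad A_2=\begin{pmatrix}0&0&1\\0&0&0\\1&0&0\end{pmatrix},\quad B=\begin{pmatrix}0&0&0\\0&k&-l\\0&l&k\end{pmatrix}.$$

Here $0<W<1$ is the Froude number, $k>0$ the drag coefficient and $l\in\mathbb R$ the Coriolis coefficient. We put $\delta=\sqrt{1-W^2}$. At the upstream gate $x=0$, the outgoing variable is $h-w$ and the incoming variables are $h+w$ and $v$, up to constant factors.

**Theorem 4.1.** *Let $L>0$ be arbitrary.*

*(i) Impose $v=0$ on both banks and $h=w$ at $x=L$. For every $0<\nu<k/2$ and $\varepsilon>0$, there is a real memoryless law of finite rank and norm at most $1+\varepsilon$, measuring and acting only at $x=0$, for which (3.2) holds.*

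*(ii) Suppose that both banks are solid for $x_0<x<x_1$. There is a real $U_0\in L^2(\Omega)$ such that every weak solution $U\in C([0,\infty);L^2)$ with this initial value satisfies*

$$\int_0^\infty e^{kt/2}\|U(t)\|\,dt=\infty,$$

*whatever is done on the rest of the boundary.*

In [20] the banks are solid for $0<x<L/3$, so the optimal rate for that channel is $k/2$.

A rectangle does not satisfy (A2). We shall use evanescent steady solutions at the gate instead, and control high frequencies by an equipartition inequality.

Let $\Gamma$ consist of the two gates, and let $\mathcal S$ be the space of $H^1$ functions with $v=0$ on the banks. Expand $h,w$ in normalized cosines and $v$ in normalized sines of $\eta y$, where $\eta=j\pi$ and $j\ge0$. For $U\in\mathcal X$, formula (2.2) shows that the coefficients $U_j$ belong to $H^1(0,L)$, and that

$$\sum_j\big(|U_j(0)|^2+|U_j(L)|^2\big)\asymp\|\zeta_+U\|^2+\|\zeta_-U\|^2.$$

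For one coefficient, $(s+\mathcal D)U=F$ becomes

$$
\begin{aligned}
sh+Wh'+w'+\eta v&=F^{(0)},\\
sw+Ww'+h'&=F^{(1)},\\
sv+Wv'-\eta h&=F^{(2)}.
\end{aligned}\tag{4.1}
$$

In particular, the quantity $q=\eta(h+Ww)-sv$ is transported:

$$Wq'+sq=W\eta F^{(1)}-sF^{(2)}. \tag{4.2}$$

**Lemma 4.2.** *If (4.1) holds with $s=i\tau$, $\tau\in\mathbb R$, and $|\tau|+\eta>0$, then*

$$\|h_j\|^2\le\|w_j\|^2+\|v_j\|^2+\frac{C}{|\tau|+\eta}\big(\|U_j\|\|F_j\|+|U_j(0)|^2+|U_j(L)|^2\big).$$

*Proof.* Omit the index $j$ and split the velocity as

$$(w^0,v^0)=\frac{q\,(W\eta,i\tau)}{W^2\eta^2+\tau^2},\qquad(w^1,v^1)=(w-w^0,v-v^0).$$

Then $\eta(h+Ww^1)=i\tau v^1$. Hence there is a unique $\phi$ with

$$h+Ww^1=-i\tau\phi,\qquad v^1=-\eta\phi.$$

All these quantities are linear in $U$. The Hermitian form $\mathcal Q(U)=\operatorname{Re}[(Wh+w^1+2w^0)\bar\phi]$ has norm at most $C/(|\tau|+\eta)$.

Suppose first that $F=0$. By (4.2), $(0,w^0,v^0)$ solves (4.1), and therefore so does $(h,w^1,v^1)$. The last two equations for the latter give $\tau(w^1-\phi')=\eta(w^1-\phi')=0$, so $\phi'=w^1$. Using the first equation for both parts, we obtain

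$$
\begin{aligned}
\mathcal Q(U)'&=\operatorname{Re}\big[(-i\tau h-\eta v^1-2\eta v^0)\bar\phi+(Wh+w^1+2w^0)\overline{w^1}\big]\\
&=|w|^2+|v|^2-|h|^2-|w^0|^2-|v^0|^2.
\end{aligned}
$$

For general $F$, the derivative $U'$ acquires the term $A_1^{-1}F$. This changes $\mathcal Q(U)'$ by at most $C|U||F|/(|\tau|+\eta)$. Integration over $(0,L)$ finishes the proof. ∎

*Proof of Theorem 4.1(i).* We check the hypotheses of Lemma 3.2 and then exclude its conclusion. Note that $\operatorname{Re}(BU,U)=k(\|w\|^2+\|v\|^2)$.

*Step 1: assumption (A1).* Fix $\nu<\nu'<k/2$. Let $U\in D(\mathcal A_0)$, $-\nu'\le\operatorname{Re}s\le\sigma_0$, $\tau=\operatorname{Im}s$ and $F=(s+\mathcal L)U$. By (2.3),

$$\operatorname{Re}((s+B)U,U)+\tfrac12\|\zeta_+U\|^2\le\|F\|\|U\|.$$

In particular, the traces and $(i\tau+\mathcal D)U$ are bounded by $C(\|U\|+\|F\|)$. Applying Lemma 4.2 for $j\ge j_0$, we get

$$\Big(\frac k2-\nu'\Big)\|U\|^2\le\|F\|\|U\|+C\sum_{j<j_0}\|U_j\|^2+\frac{C(\|U\|^2+\|F\|^2)}{|\tau|+j_0}.$$

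With $j_0=0$, this gives $\|U\|\le C\|F\|$ for large $|\tau|$. With $j_0$ large, it gives the same estimate for all $\tau$, up to a term which is compact on $D(\mathcal A_0)$. Thus $s-\mathcal A_0$ is semi-Fredholm for $\operatorname{Re}s>-\nu'$, and it is invertible for large real $s$. Its spectrum in that half-plane therefore consists of isolated eigenvalues of finite algebraic multiplicity [11, Section IV.5]. Together with (2.5), this proves (A1).

*Step 2: unique continuation from the upstream gate.* A function $U$ as in the definition, extended by zero for $x<0$, solves a constant-coefficient system in $(-1,L)\times(0,1)$. Each component is annihilated by the determinant of that system, whose principal symbol is a nonzero multiple of $\xi_1(\delta^2\xi_1^2+\xi_2^2)$. So the characteristic lines are horizontal.

By [8, Theorem 8.6.8], a solution in a convex open set vanishes if it vanishes on a convex open subset met by every characteristic line that meets the larger set. We apply this with the subset $(-1,0)\times(0,1)$. Lemma 2.3 now provides a compensator at $x=0$.

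*Step 3: the storage sequence.* Put $\varphi=(-W,1,\delta)^T$. Then $e^{-\eta x/\delta}\varphi$ solves (4.1) with $s=0$ and $F=0$, and $\varphi^TA_1\varphi=0$.

Let $\chi$ be a cutoff equal to $1$ on $[0,L/2]$ and vanishing near $L$. For $1\le p\le m$, let $\Phi_ne_p$ have a single nonzero coefficient, of index $j=n+p$, namely

$$d_p\sqrt\eta\,\chi(x)e^{-\eta x/\delta}\varphi.$$

The normalizing constants $d_p$ tend to $\delta^{-1/2}$. Properties (a) and (b) follow at once, with $T_n\asymp1/n$.

For (c), write (4.1) with $s=0$ as $U_j'=\eta\mathcal MU_j+A_1^{-1}F_j$. The fixed matrix $\mathcal M$ has the distinct eigenvalues $0,\pm1/\delta$. Integrate each eigencomponent from an endpoint from which it does not grow, using $x=0$ when $j=0$. This gives a solution with $\sup|U_j|\le C\|F_j\|_{L^1}$, uniformly in $j$.

If $F$ is a column of $Q\Phi_n$, then $\sum_j\|F_j\|_{L^1}^2\le C/n$, because all coefficients share the same exponential profile in $x$. A sufficiently long finite sum of the corresponding solutions gives $\Psi_n$.

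The law (3.1) involves only the upstream gate. At $x=L$ it reads $\zeta_-=0$, that is, $h=w$.

*Step 4: the stored amplitudes vanish at high frequency.* Take the sequence from Lemma 3.2. For $j=n+p$ we have

$$U_j(0)=d_p\sqrt\eta\,z_p\varphi+O(1). \tag{4.3}$$

Also $F=(s+\mathcal D)U$ is bounded. After passing to a subsequence, either $s/\eta\to0$ or $\eta\le C|s|$.

In the first case, $\tilde U(X)=\eta^{-1/2}U_j(X/\eta)$ is bounded in $L^2(0,\eta L)$, and $\tilde U'-\mathcal M\tilde U\to0$ in $L^2$. By (4.3), $\tilde U-d_pz_pe^{-X/\delta}\varphi$ tends to zero locally uniformly, hence weakly. Pairing it with the rescaled profile of $\Phi_ne_p$ gives $(\Phi_n^*U)_p-z_p\to0$. So $z_p\to0$.

In the second case, $\|q\|\le C|s|\|U\|$. Multiplying (4.2) by $\bar q$, and using the boundedness of $\operatorname{Re}s\|U\|^2$, we obtain

$$|q(0)|^2\le L^{-1}\|q\|^2+\int_0^L\big|(|q|^2)'\big|\,dx\le C|s|^2.$$

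On the other hand, (4.3) gives $q(0)=-s\delta d_p\sqrt\eta\,z_p+O(|s|)$. Again $z_p\to0$.

*Step 5: conclusion.* We now have $z\to0$, $g\to0$ and $\|U\|\to1$. Hence $\operatorname{Re}s$ is bounded, $|\tau|=|\operatorname{Im}s|\to\infty$, and $(i\tau+\mathcal D)U$ is bounded.

Sum the inequality of Lemma 4.2 over $j$. Since $U=\Phi z+V$ and $V$ has bounded traces, the total remainder is $O(|\tau|^{-1}+|z|^2)$. It follows that

$$\operatorname{Re}((s+B)U,U)\ge\frac k2-\nu-o(1).$$

But (3.3) bounds the left side above by $o(1)$. This contradiction proves (3.2) for all large $n$. ∎

*Proof of Theorem 4.1(ii).* We use waves which bounce between the banks and travel upstream exactly as fast as the current carries them down. Put

$$r_\pm=(1,-W,\pm\delta)^T,\qquad H_\pm=-\frac W\delta A_1\pm A_2.$$

Then $H_\pm r_\pm=\delta r_\pm$, and this eigenvalue is simple. Moreover,

$$r_\pm^TA_1r_\pm=0,\qquad r_\pm^T(B^T-k/2)r_\pm=0.$$

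Fix a nonzero $\chi\in C_c^\infty(x_0,x_1)$. By these identities we can solve

$$i(H_\pm-\delta)p_\pm(x)=\chi(B^T-k/2)r_\pm-\chi'A_1r_\pm.$$

Adding a multiple of $r_\pm$, we make the third component of $p_\pm$ zero. For $\eta=j\pi$, $j\ge1$, define

$$\Xi_j=\sum_\pm e^{i\eta(-Wx/\delta\pm y)}\big(\chi r_\pm+\eta^{-1}p_\pm\big).$$

The third component of $\Xi_j$ vanishes on both banks, $\|\Xi_j\|$ has a positive limit, and

$$(\mathcal D-B^T)\Xi_j=(i\delta\eta-k/2)\Xi_j+O(1/j).$$

Testing a weak solution with $\Xi_j$ therefore gives

$$\Big|\frac d{dt}\Big[e^{(k/2+i\delta\eta)t}(U(t),\Xi_j)\Big]\Big|\le\frac Cj\,e^{kt/2}\|U(t)\|.$$

If the right side is integrable, the bracket tends to zero along a sequence of times, and so $\sup_jj|(U_0,\Xi_j)|<\infty$. By the uniform boundedness principle this fails for some $U_0\in L^2(\Omega)$. It then fails for the real or the imaginary part of $U_0$. ∎

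**Remark 4.1.** Pointwise gate laws can fall far short of $k/2$. Take $l=0$, solid banks, $v=0$ at $x=0$, and any constant real relation between $h$ and $w$ at each gate. For real $s$, the solutions $e^{st+\mu x}$ with $v=0$ satisfy

$$\delta^2\mu^2-W(2s+k)\mu-s(s+k)=0.$$

The discriminant is $(2s+k)^2-\delta^2k^2$, which vanishes at $s_*=-k(1-\delta)/2$. For $s=s_*$, a real solution $(h,w)$ turns through less than $\pi$ along the channel. For large $L$, it makes a full turn at the value $s=s_*-O(L^{-2})$ where $L|\operatorname{Im}\mu|=2\pi$. By continuity, some intermediate $s$ is an eigenvalue.

The rate is thus at most $\frac k2(1-\sqrt{1-W^2})+O(L^{-2})$, whatever the gains. For $W=0.2$ and a long channel, this is about two percent of the rate in Theorem 4.1.

## 5. Concluding remarks

We have shown that, in two dimensions, the solution of a hyperbolic system can hold the state of its own compensator. Under (A1) and (A2) the state is kept on short chords near a tangency point. In the Saint-Venant channel it is kept in evanescent modes at one gate, and this suffices to approach the best rate available to any control through the gates and the spillway.

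Our proofs do not give an explicit admissible value of $n$ in (3.1). The laws are nonlocal and finely tuned, and we make no claim about their robustness or about the nonlinear equations. Theorem 3.1 also leaves out elliptic operators $\mathcal D$, for which (A2) fails. Evanescent steady solutions are the natural candidates for storage in that case, but a general replacement for Lemma 4.2 would be needed.
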